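# Stability and memory capacity of delay-based reservoir computers from one averaging inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoryeva, Henriques, Larger, and Ortega described the performance of time-delay reservoirs by means of a stability criterion and a closed formula for the memory capacity. Their stability proof uses a Lyapunov–Krasovskiy functional in continuous time and an eight-case analysis of a matrix norm in discrete time. We replace both arguments by one inequality, which expresses that the reservoir state is a weighted average of its initial value and of past feedback. Evaluated after one delay period, it gives asymptotic stability in both settings. Evaluated after one neuron, it gives the norm of the connectivity matrix. The capacity formula then follows by summing a geometric series and completing a square. Three side clauses of the original statements are false as written, and we give counterexamples and corrected versions.

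**Key Words:** Reservoir computing, time-delay reservoir, delay-independent stability, connectivity matrix, memory capacity.

A reservoir computer feeds a signal into a fixed dynamical system and trains only a linear readout of its state. In a **time-delay reservoir (TDR)** [Appe 11] that system is the scalar equation

$$\dot x(s)=-x(s)+f(x(s-\tau),I(s)),\tag{1}$$

with **delay** $\tau>0$, input $I$, and **kernel** $f$, whose parameters we omit from the notation. We call (1) the **continuous time TDR**.

Given a number $N$ of neurons, put $d:=\tau/N$ and $a:=1/(1+d)$. The **discrete time TDR** driven by a signal $z(t)$, $t\in\mathbb Z$, through an **input mask** $\mathbf c\in\mathbb R^N$ is the Euler scheme

$$x_i(t)=a\,x_{i-1}(t)+(1-a)f\big(x_i(t-1),c_iz(t)\big),\qquad 1\le i\le N,\tag{2}$$

where $x_0(t):=x_N(t-1)$. It defines the **reservoir map** $F$ by $\mathbf x(t)=F(\mathbf x(t-1),\mathbf cz(t))$.

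The main result of [Grig 15] has two parts. The first says that an equilibrium at which $|\partial_xf|<1$ is asymptotically stable for both TDRs, and that this condition holds exactly when the Jacobian of $F$ has maximum row sum norm less than one (equation (5), Corollary D.5, and Theorem D.10 there). The second is a formula for the memory capacity, in the sense of [Damb 12], of the reservoir partially linearized at that equilibrium (equation (13) there). We prove both parts. All references to [Grig 15] concern its arXiv version, where $a$ is written $e^{-\xi}$.

The sequel [Grig 16] relies on the original stability proof. More recent treatments of delayed reservoirs use Lyapunov–Krasovskiy functionals [Clab 26] or isospectral reduction [Leis 25]. The work closest to ours lies outside reservoir computing. Without input, (2) is Clark's equation, for which the sufficiency of $|\partial_xf|<1$ goes back to [Clar 76]. Sufficiency also follows from Halanay's inequality and its discrete analogues [Hala 66, Liz 02, Bake 10] and, in discrete time, from maximum norm estimates [Seda 98]. The idea that solutions of (1) stay in intervals preserved by the feedback is found in [Mall 86, Ivan 92], and it is the idea we use.

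Our contribution is to keep track of the weight that the initial value carries in this invariance argument. The resulting inequality has the same proof for both TDRs, and it contains stability, the rate of convergence, and the norm criterion at once. Section 1 states the results and the Supplementary Material proves them.

## 1 Results

### 1.1 Stability: one criterion for both reservoirs

**The setup.** With zero input, a constant $x_*$ solves (1), or (2), exactly when $f(x_*,0)=x_*$. Fix such an **equilibrium**, let $\mathbf x_*:=(x_*,\dots,x_*)^\top$, and put

$$g(v):=f(x_*+v,0)-x_*,\qquad b:=g'(0),\qquad A:=D_{\mathbf x}F(\mathbf x_*,\mathbf 0).$$

We assume that $g$ is continuous near $0$, and differentiable at $0$ whenever $b$ or the **connectivity matrix** $A$ is mentioned. We write $\rho(A)$ for the spectral radius and $|||A|||_\infty$ for the maximum row sum norm.

**Theorem 1 (Stability).**

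**(i)** *Suppose that for some $\delta>0$ and $k\in[0,1]$,*

$$|g(v)|\le k|v|\quad\text{whenever }|v|<\delta.\tag{3}$$

*Then $x_*$ is stable for both TDRs, and asymptotically stable if $k<1$. In particular, it is asymptotically stable for both if $|b|<1$.*

**(ii)** *If $|b|\le1$, the linearizations of both TDRs are stable and*

$$\rho(A)\le|||A|||_\infty\le a+(1-a)|b|,\tag{4}$$

*with equality on the right when $N\ge2$. Moreover, for $N\ge2$ and every $b$,*

$$|||A|||_\infty<1\iff|b|<1,\qquad\qquad|||A|||_\infty\le1\iff|b|\le1.\tag{5}$$

**Differences from the original statements.** There are three, and Appendix D.2 shows that the original wording fails in each case.

1. In [Grig 15], $|b|=1$ is said to imply stability of the nonlinear reservoir. It implies stability of the linearization and $|||A|||_\infty\le1$. The latter is what the proof of Theorem D.10 there addresses.
2. Theorem D.4 there assumes only one-sided bounds on $g$, where we assume (3).
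3. The norm criterion is stated there without the restriction $N\ge2$, which its "only if" direction needs.

**Two standard kernels.** For the Mackey–Glass kernel $f(x,0)=\eta x/(1+x^2)$, the bound (3) holds at the origin with $k=|\eta|$. At $x_*=\pm\sqrt{\eta-1}$ one finds $b=(2-\eta)/\eta$, so these equilibria are asymptotically stable for all $\eta>1$. For the Ikeda kernel $f(x,0)=\eta\sin^2(x+\phi)$, the bound (3) holds at every equilibrium with $k=|\eta|$. In both families, Theorem 1 therefore also gives nonlinear stability at the borderline gains $\eta=\pm1$.

### 1.2 The approximating model and its memory capacity

Assume that $f$ is smooth and fix $R\ge1$. Following [Grig 15], replace the kernel in (2) by

$$x_*+b(x-x_*)+p(I),\qquad p(I):=\sum_{m=1}^R\partial_I^mf(x_*,0)\frac{I^m}{m!}.$$

This gives the **approximating model**

$$\mathbf x(t)-\mathbf x_*=A(\mathbf x(t-1)-\mathbf x_*)+\boldsymbol\varepsilon(t),\qquad\varepsilon_i(t):=(1-a)\sum_{j=1}^ia^{i-j}p(c_jz(t)).\tag{6}$$

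Let the $z(t)$ be independent and identically distributed, with mean zero, variance $\sigma^2$, and a finite moment of order $2R$. The mean $\boldsymbol\mu_\varepsilon$ and covariance matrix $\Sigma_\varepsilon$ of $\boldsymbol\varepsilon(t)$ are then explicit polynomials in the moments of $z(t)$.

A **memory task** is a signal $y(t)=H(z(t),\dots,z(t-h))$ with $0<\operatorname{var}(y(t))<\infty$. The **ridge readout** minimizes

$$\mathrm E\big[(\mathbf W^\top\mathbf x(t)+W_0-y(t))^2\big]+\lambda\|\mathbf W\|^2$$

over $\mathbf W\in\mathbb R^N$ and $W_0\in\mathbb R$. The **capacity** is $C_H:=1-\mathrm{MSE}/\operatorname{var}(y(t))$, where $\mathrm{MSE}$ is the mean square error of that readout.

**Theorem 2 (Capacity).** *Suppose that $\rho(A)<1$, which by (4) holds whenever $|b|<1$.*

**(i)** *The model (6) has exactly one solution bounded in $L^2$. It is stationary, with mean $\mathbf x_*+(\mathbb I_N-A)^{-1}\boldsymbol\mu_\varepsilon$. Its covariance matrix $\Gamma$ satisfies*

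$$\operatorname{vec}\Gamma=(\mathbb I_{N^2}-A\otimes A)^{-1}\operatorname{vec}\Sigma_\varepsilon,$$

*and $\operatorname{Cov}(\mathbf x(t),\mathbf x(t-n))=A^n\Gamma$ for $n\ge0$.*

**(ii)** *Let $\boldsymbol\gamma:=\operatorname{Cov}(\mathbf x(t),y(t))$. If $\Gamma+\lambda\mathbb I_N$ is positive definite, as it is for every $\lambda>0$, then the ridge readout is unique and*

$$C_H=\frac{\boldsymbol\gamma^\top(\Gamma+\lambda\mathbb I_N)^{-1}(\Gamma+2\lambda\mathbb I_N)(\Gamma+\lambda\mathbb I_N)^{-1}\boldsymbol\gamma}{\operatorname{var}(y(t))}.\tag{7}$$

*If also $\lambda\ge0$, then $0\le C_H\le1$.*

**(iii)** *For the linear task $y(t)=\sum_{n=0}^hL_nz(t-n)$,*

$$\operatorname{var}(y(t))=\sigma^2\sum_nL_n^2,\qquad\boldsymbol\gamma=\sum_nL_nA^n\,\mathrm E[z(0)\boldsymbol\varepsilon(0)].$$

*For the quadratic task $y(t)=\sum_{m,n=0}^hQ_{mn}z(t-m)z(t-n)$, with $Q$ symmetric and $\mu_4:=\mathrm E[z(0)^4]<\infty$,*

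$$\operatorname{var}(y(t))=(\mu_4-\sigma^4)\sum_nQ_{nn}^2+4\sigma^4\sum_{m<n}Q_{mn}^2,\qquad\boldsymbol\gamma=\sum_nQ_{nn}A^n\,\mathrm E[(z(0)^2-\sigma^2)\boldsymbol\varepsilon(0)].$$

## 2 Discussion

The original discrete time proof determines which row of $A$ has the largest absolute sum. This leads to eight cases, according to the size of $b$, its sign, and the sign of the corner entry $A_{NN}$. Lemma D.1 bounds all rows at once and the first row attains the bound, so the other rows never have to be written down. The same lemma replaces the Lyapunov–Krasovskiy theorem, the choice of a functional, and the study of the associated quadratic form. Since it applies directly to the nonlinear reservoir, the principle of linearized stability is not needed either.

The proof also needs less than the classical routes to the stability of both TDRs. An argument through characteristic roots treats a polynomial and a quasipolynomial, and then calls on a linearization theorem for each. Halanay's method constructs an exponential comparison function from an auxiliary characteristic equation, which differs in the two settings. Here one triangle inequality and an induction over delay periods serve both settings, including the case $k=1$.

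For the single implication that $|b|<1$ forces decay in the linear discrete recursion, we claim no gain. The familiar argument by induction and an upper limit, written out for instance in [Gade 26, Theorem 1], is just as short. The gain is that an argument of about that length proves all of Theorem 1.

Once $\rho(A)<1$ is known, the proof of Theorem 2 is a condensed form of the standard one. The moving average series is classical [Lutk 05] and is used in [Grig 15], as is the ridge solution [Hoer 70]. We replace the multiple sums in the task computations by an orthogonal decomposition of Hoeffding type [Hoef 48]. Orthogonality between delays is used in a similar way in [Nokk 26]. As in [Grig 15], formula (7) is exact for the model (6), and no bound on the error of that model is asserted.

---

# Supplementary material

## A Notation

The symbol $\|\cdot\|$ is the Euclidean norm. The norm $|||A|||_\infty=\max_i\sum_j|A_{ij}|$ is the operator norm induced by the maximum norm, on real or complex vectors. Applying $A$ to an eigenvector gives $\rho(A)\le|||A|||_\infty$.

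If $\rho(A)<1$, then $A^n\to0$ geometrically. For $|b|<1$ this is immediate from (4). In general it follows from Gelfand's formula $\rho(A)=\lim_n|||A^n|||_\infty^{1/n}$ [Horn 13, Section 5.6].

The operator $\operatorname{vec}$ stacks the columns of a matrix, so that $\operatorname{vec}(BSB^\top)=(B\otimes B)\operatorname{vec}S$.

## B The reservoir state as a weighted average

Set the input to zero and write $u:=x-x_*$. In discrete time, attach the neuron $x_i(t)$ to the instant $s=(t-1)\tau+id$, and let all time variables range over $d\mathbb Z$. In both settings the initial condition is then the restriction of $u$ to $(-\tau,0]$. In continuous time it comes from a continuous function on $[-\tau,0]$.

Multiplying (1) by $e^s$ and integrating, or iterating (2), we obtain for $s>0$ and $i\ge1$, respectively,

$$\begin{aligned}u(s)&=e^{-s}u(0)+\int_0^se^{-(s-r)}g(u(r-\tau))\,\mathrm dr,\\ u(id)&=a^iu(0)+(1-a)\sum_{j=1}^ia^{i-j}g(u(jd-\tau)).\end{aligned}\tag{B.1}$$

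These formulas construct the unique solution one delay period at a time. Put $w(s):=e^{-s}$ in continuous time and $w(s):=a^{s/d}$ in discrete time. Both formulas then say the same thing:

> *$u(s)$ is an average of $u(0)$, with weight $w(s)$, and of the values $g(u(r))$, $-\tau<r\le s-\tau$, with nonnegative weights of total $1-w(s)$.*

For $1\le i\le N$, the second formula is the reservoir map centered at $\mathbf x_*$. Differentiating it at zero replaces $g(v)$ by $bv$. Hence **$A$ is the reservoir map of the linear kernel $g(v)=bv$**. Adding $p(c_jz(t))$ to the $j$th feedback term of that linear map gives (6).

## C The approximating model and the capacity formula

**Proof of Theorem 2.**

**(i)** Since $A^n\to0$ geometrically, the series

$$\mathbf x(t):=\mathbf x_*+\sum_{n\ge0}A^n\boldsymbol\varepsilon(t-n)\tag{C.1}$$

converges in $L^2$. It solves (6), is stationary, and has the stated mean. The difference of two solutions bounded in $L^2$ satisfies $\boldsymbol\Delta(t)=A^n\boldsymbol\Delta(t-n)$ for all $n$, so it vanishes.

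The terms of (C.1) are independent, and therefore

$$\operatorname{Cov}(\mathbf x(t),\mathbf x(t-n))=A^n\sum_{m\ge0}A^m\Sigma_\varepsilon(A^m)^\top=A^n\Gamma.$$

Applying $\operatorname{vec}$ to the sum gives the geometric series $\sum_m(A\otimes A)^m\operatorname{vec}\Sigma_\varepsilon=(\mathbb I_{N^2}-A\otimes A)^{-1}\operatorname{vec}\Sigma_\varepsilon$.

**(ii)** For a given $\mathbf W$, the best $W_0$ is the one that centers the error. Put $G:=\Gamma+\lambda\mathbb I_N$ and $\mathbf W_*:=G^{-1}\boldsymbol\gamma$. What remains to be minimized is

$$\operatorname{var}(y(t))-2\mathbf W^\top\boldsymbol\gamma+\mathbf W^\top G\mathbf W=\operatorname{var}(y(t))-\mathbf W_*^\top G\mathbf W_*+(\mathbf W-\mathbf W_*)^\top G(\mathbf W-\mathbf W_*).$$

The unique minimizer is $\mathbf W_*$. Subtracting the penalty $\lambda\|\mathbf W_*\|^2$ from the minimum leaves

$$\mathrm{MSE}=\operatorname{var}(y(t))-\mathbf W_*^\top(\Gamma+2\lambda\mathbb I_N)\mathbf W_*,$$

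which is (7). We have $C_H\le1$ because $\mathrm{MSE}\ge0$. For $\lambda\ge0$ we have $C_H\ge0$ because $\Gamma+2\lambda\mathbb I_N$ is positive semidefinite.

**(iii)** Write $z_n:=z(t-n)$. By (C.1) and independence,

$$\boldsymbol\gamma=\sum_{n=0}^hA^n\,\mathrm E\big[(y(t)-\mathrm E[y(t)])\,\boldsymbol\varepsilon(t-n)\big].$$

For the two tasks, $y(t)-\mathrm E[y(t)]$ equals, respectively,

$$\sum_nL_nz_n\qquad\text{and}\qquad\sum_nQ_{nn}(z_n^2-\sigma^2)+2\sum_{m<n}Q_{mn}z_mz_n.$$

Each summand has mean zero in each of its variables separately. It is thus orthogonal to every square integrable function of the $z_j$ that omits one of those variables. In particular, the summands of each task are pairwise orthogonal, which gives the variances. Also, $\boldsymbol\varepsilon(t-n)$ depends only on $z_n$, so it is orthogonal to every summand that involves another variable. This gives the formulas for $\boldsymbol\gamma$. $\square$

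## D Stability of the continuous and the discrete time reservoirs

### D.1 The averaging inequality and its consequences

Everything in this subsection up to the matrix estimates applies to both TDRs.

**Lemma D.1.** *Assume (3) with $k\in[0,1]$, and let $|u|\le M<\delta$ on $(-\tau,0]$. Then*

$$|u(s)|\le\kappa(s)M\quad\text{for all }s>0,\qquad\text{where }\kappa(s):=w(s)+(1-w(s))k.$$

**Proof.** Suppose that $|u|\le M$ on $(-\tau,n\tau]$, as is the case for $n=0$. For $0<s\le(n+1)\tau$, every feedback value in the average (B.1) has modulus at most $kM$, so

$$|u(s)|\le w(s)M+(1-w(s))kM=\kappa(s)M\le M.$$

Induction on $n$ finishes the proof. $\square$

**Proof of Theorem 1.** Note that $\kappa=k+(1-k)w$ is nonincreasing and at most $1$.

**(i)** The lemma gives $|u|\le M$ at all times, which is stability. If $k<1$, then $\kappa(\tau)<1$ and $|u(s)|\le\kappa(\tau)M$ for $s>\tau$. Applying the lemma again from the initial times $2\tau,4\tau,\dots$ gives

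$$|u(s)|\le\kappa(\tau)^nM\qquad\text{for }s>(2n-1)\tau,$$

so $u(s)\to0$. If $|b|<1$, then (3) holds for any $k\in(|b|,1)$ and small enough $\delta$, by the definition of the derivative.

**(ii)** Let $|b|\le1$ and take $g(v)=bv$, $k=|b|$, and $\delta$ arbitrary. Part (i) gives the stability of the linearizations. The matrix $A$ sends the initial layer to $(u(d),\dots,u(Nd))^\top$, so the lemma gives

$$|||A|||_\infty\le\kappa(d)=a+(1-a)|b|.$$

For $N\ge2$ and any $b$, the first row of $A$ is $((1-a)b,0,\dots,0,a)$, whence $|||A|||_\infty\ge a+(1-a)|b|$. These two bounds prove (4), its case of equality, and (5). $\square$

### D.2 Counterexamples to the three side clauses

These examples are not used in the proofs above.

**The condition $|b|=1$ does not imply nonlinear stability.** Take $g(v)=v+v^2$, so that $b=1$, and let $u\ge m>0$ on $(-\tau,0]$. Since $g(v)\ge m+m^2$ for $v\ge m$, the induction in Lemma D.1, applied to lower bounds, gives

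$$u(s)\ge m+(1-w(s))m^2\qquad\text{for all }s>0.$$

Restarting at $2\tau,4\tau,\dots$ yields $u(2n\tau)\ge m+n(1-w(\tau))m^2$. Thus arbitrarily small initial conditions produce unbounded solutions in both TDRs.

**One-sided bounds do not suffice.** Theorem D.4 of [Grig 15] asserts asymptotic stability for (1) if, for some $|k|<1$, either $g(v)\le kv$ or $g(v)/v\le k$ near zero. Take $k=1/2$ and any $\epsilon>0$.

- The kernel $g(v)=-2|v|$ satisfies the first bound. It admits the unbounded solution $u(s)=-\epsilon e^{\mu s}$, where $\mu>0$ solves $(1+\mu)e^{\mu\tau}=2$.
- For $\tau=3\pi/8$, the kernel $g(v)=-2\sqrt2\,e^\tau v$ satisfies the second bound. It admits the unbounded solution $u(s)=\epsilon e^s\cos2s$, since $\dot u(s)+u(s)$ and $g(u(s-\tau))$ both equal $2\sqrt2\,\epsilon e^s\cos(2s+\pi/4)$.

**The norm criterion needs two neurons.** For $N=1$ we have $A=a+(1-a)b$. Taking $d=1$ and $b=-1$ gives $A=0$, although $|b|=1$.
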